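# Sharp Worst-Case Delay Exponents for Stable Takens' Embeddings of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takens' theorem reconstructs an attractor from a number of delays proportional to its dimension. Yap and Rozell showed that for a linear system with $d$ oscillating modes the reconstruction can also preserve distances, at a cost that depends on the sampling interval. We determine the worst-case cost when the sampling intervals and linear sensors are chosen optimally for the system and the embedding must be stable for every initial state. For systems with orthonormal modes and a fixed number $c$ of sampling rates, the number of delays required is
$$d^{\gamma_c+o(1)},\qquad \gamma_c=\frac{2^c}{2^c-1}.$$
The exponent is therefore $2$ for the ordinary delay coordinate map, and no fixed number of rates gives linear scaling. The lower bound persists with $\exp((\log d)^\beta)$ sensors, for any $\beta<1/(c+1)$. With $d^{\gamma_c-\epsilon}$ delays, the worst-case distortion exceeds every quasi-polynomial in $d$. The proof constructs sets of integers all of whose dilates cluster modulo one. The same sets give the sharp worst-case exponent of the table size for bounded-load hashing with $c$ linear hash functions.

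## I. Introduction

A hidden state $x(t)\in\mathbb R^N$ is often available only through a scalar time series $s(t)=h(x(t))$. The standard substitute for the state is the *delay coordinate map*
$$F(x(t))=[\,s(t),\ s(t-T_s),\ \dots,\ s(t-(M-1)T_s)\,]^T. \tag{1}$$
Under genericity conditions, Takens' theorem [2], [3] makes $F$ one-to-one once $M$ exceeds twice the dimension of the attractor. With noisy data one needs more, namely that $F$ roughly preserve distances. Such a map is called a *stable embedding*.

Yap and Rozell [1] proved a stable embedding theorem for linear systems with $d$ persistent oscillations. They drew attention to the linear scaling of their bound in $d$, which parallels both Takens' theorem and compressive sensing. The bound also contains a factor $\nu$, which is large when two modes nearly alias each other at the interval $T_s$.

The experimenter chooses $T_s$, and much work has gone into choosing it well [4], [5]. It is natural to expect that a good choice makes $O(d)$ delays enough. If some aliasing remains, one could add a few sensors, tolerate a larger distortion, or use a second sampling rate.

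We show that in the worst case none of these measures gives linear scaling, and we find the exact exponent that replaces it. The setting is that of [1]: the system and sensors are linear, and the guarantee must hold for every initial state. We take orthonormal modes, for which the conditioning plateau of [1] can be avoided. With $c$ sampling rates, the worst-case number of delays has exponent
$$2,\quad \tfrac43,\quad \tfrac87,\quad \tfrac{16}{15},\ \dots\qquad(c=1,2,3,4,\dots).$$
Two features of this result stand out:

1. Extra sensors on the same rates do not lower the exponent, even when their number exceeds every power of $\log d$.
2. The transition is abrupt. A near-isometry is available with $O(d^{\gamma_c})$ delays, while $d^{\gamma_c-\epsilon}$ delays do not always give even polynomial distortion.

The upper bound follows from known methods. The contribution of this paper is the matching lower bound, which requires a single spectrum that aliases badly at every choice of sampling intervals.

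## II. Background and Related Work

### A. Linear Systems and Delay Schemes

Write $j=\sqrt{-1}$. As in [1], a real system $\dot x=\Psi x$ is of *class $\mathcal A(d)$* if $\Psi$ has distinct eigenvalues, of which $2d$ are $\pm j\theta_1,\dots,\pm j\theta_d$ with $\theta_i>0$ and the others have negative real part.

Let $v_\theta$ be a unit eigenvector for $j\theta$, and let $V$ have the $2d$ columns $v_\theta,v_\theta^*$. Let $A_1\le A_2$ be the extreme eigenvalues of $V^HV$. The system has *orthonormal modes* if $V^HV=I$. Steady-state motion takes place in the real subspace $U$ spanned by the real and imaginary parts of the $v_\theta$. Each nonzero $x_0\in U$ determines an *attractor*
$$\mathcal M=\{e^{\Psi t}x_0:t\in\mathbb R\}.$$

We allow more general measurements than (1).

**Definition II.1.** A *$(c,m,M)$-scheme* consists of at most $m$ linear sensors $h_a\in\mathbb R^N$, each with a sampling interval $T_a>0$ and a number of delays $M_a\le M$. The intervals take at most $c$ distinct values. The associated delay coordinate map is
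$$Fx=\big(h_a^Te^{-kT_a\Psi}x\big)_{a,\ 0\le k<M_a}.$$

The map (1) with linear $h$ is a $(1,1,M)$-scheme. On $U$, a time shift, a derivative or a linear time-invariant filtering of a linear sensor is another linear sensor. The definition therefore covers filter banks and interleaved sampling.

### B. Stable Embeddings of Attractors

The map $F$ is a *stable embedding of $\mathcal M$ with conditioning $\delta<1$* if, for some $C>0$,
$$C(1-\delta)\le\frac{\|Fx-Fy\|_2^2}{\|x-y\|_2^2}\le C(1+\delta)\qquad(x\ne y\in\mathcal M). \tag{2}$$
Its *distortion* on $\mathcal M$ is the supremum of $\|Fx-Fy\|_2/\|x-y\|_2$ divided by the infimum. We set the distortion to $\infty$ if the infimum is zero. Thus (2) says that the distortion is at most $\sqrt{(1+\delta)/(1-\delta)}$.

Call $\pm\theta_iT_s/2\pi\in\mathbb R/\mathbb Z$ the *nodes*, and let $\Delta$ be the least distance between two of them. The parameter of [1] is $\nu=1/\sin(\pi\Delta)$. For orthonormal modes and a sensor that weights them equally, [1] gives conditioning $\delta$ when $M\ge2(2d-1)\nu/\delta$. The large sieve (Lemma A.1) improves this condition to $M\ge1/(\delta\Delta)$. Hence $O(d)$ delays suffice whenever some $T_s$ spreads the nodes evenly.

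A simple example shows that such a $T_s$ need not exist. Take the $d=2a$ frequencies
$$\{1,\dots,a\}\cup\{2a,3a,\dots,(a+1)a\}.$$
Every positive integer up to $a^2$ is a difference of two of them. By Dirichlet's approximation theorem, $\Delta\le a^{-2}$ for every $T_s$.

This obstruction is easily removed. If two sensors each read one of the two progressions, only $O(d)$ distinct sums and differences matter, and $O(d)$ delays suffice at a common rate. A lower bound that survives additional sensors needs large clusters of nodes.

### C. Related Work

Eftekhari, Yap, Wakin and Rozell [4] extended stable embedding to nonlinear systems under a stable rank condition. Ng and Kutz [6] treat linear systems with unevenly spaced delays. Both give sufficient conditions. For prescribed nodes, the conditioning of Vandermonde matrices is well understood in the separated case [7], [8] and in the clustered case [9]. Our Lemma A.2 adapts the usual vanishing-moment argument for clusters.

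With one sensor and one rate, quadratic obstructions like the example above are familiar from rank-1 lattice sampling [10]. Using several lattices to overcome them was studied by Kämmerer [11]. The successive removal of isolated modes in our upper bound is the idea of multilevel hashing [12]. With completely unstructured sample times and weights, $O(d/\delta^2)$ samples suffice by spectral sparsification [13]. Our exponents thus measure the cost of sampling at regular intervals.

The closest work on the arithmetic side is that of Konyagin, Ruzsa and Schlag [14], on a question of Komlós. They constructed $n$-element sets all of whose dilates have $\exp(\Omega(\log n/(\log\log n)^2))$ points in some arc of length $1/n$. The device of combining Dirichlet's theorem with a small set containing progressions of every difference belongs to this line of work. See Green and Ruzsa [15] for such sets, and [16], [17] for their use in linear hashing with tables of linear size.

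At scale $1/n$ those constructions give larger clusters than ours. We need arcs as short as $n^{-2+o(1)}$, and the arithmetic Kakeya conjecture predicts that long progressions cannot reach that scale.

We use other patterns. Tao [18] showed that sum-difference exponents for boundedly many slopes tend to $2$ as their rational complexity grows. That is the phenomenon we need for one rate and clusters of bounded size. Our patterns have superpolylogarithmic size and handle $c$ rates simultaneously. They consist of many polynomials with the same norm under $t\mapsto-t$, in analogy with the lattice points on a circle used by Erdős for unit distances [19].

## III. Delay Counts for Linear Dynamical Systems

We first give a sufficient number of delays, and then the main result, which shows that its exponent is optimal. Throughout, $\gamma_c=2^c/(2^c-1)$.

### A. A Sufficient Number of Delays

**Theorem III.1 (Multirate stable embedding).** *Let $c\ge1$, $0<\delta<1$ and $M\ge4d^{\gamma_c}/\delta$. Every system of class $\mathcal A(d)$ admits a $(c,c,M)$-scheme with*
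$$\frac{1-\delta}{A_2}\le\frac{\|Fx\|_2^2}{\|x\|_2^2}\le\frac{1+\delta}{A_1}\qquad(0\ne x\in U).$$
*In particular, if the modes are orthonormal, then $F$ embeds every attractor with conditioning $\delta$.*

*Proof:* See Appendix A-C.

Taking $c=\lceil\log_2(1+\log_2d)\rceil$ for $d\ge2$ shows that about $\log_2\log_2d$ rates bring the requirement down to $8d/\delta$ delays per sensor.

### B. The Necessary Number of Delays

**Theorem III.2 (Delay barrier).** *Fix an integer $c\ge1$ and numbers $0<\beta<1/(c+1)$ and $0<\epsilon<1$. Let $d$ be sufficiently large and put $S=\exp((\log d)^\beta)$. There is a system of class $\mathcal A(d)$ in $\mathbb R^{2d}$, with orthonormal modes and integer frequencies below $2\lceil d^{\gamma_c}\rceil$, such that every $(c,m,M)$-scheme with*
$$m\le S,\qquad M\le d^{\gamma_c-\epsilon}$$
*satisfies the following.*

*(a) At least $\lfloor d^{\epsilon/4}\rfloor$ of the $2d$ eigenvalues of $F^TF$ are at most $e^{-2S}\|F\|^2$.*

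*(b) On some attractor, $F$ has distortion at least $e^S$.*

*Moreover, for every $T_{\max}<\infty$, the frequency vector has an open neighborhood on which (a) holds for all such schemes with intervals at most $T_{\max}$. For rationally independent frequencies in that neighborhood, those schemes have distortion at least $e^S$ on every attractor that excites all $d$ modes.*

*Proof:* See Appendix A-E.

The system is chosen first, and the scheme may depend on it in any way. The attractor in (b) may depend on the scheme. The last assertion gives fixed attractors, each dense in a $d$-torus, at the price of bounding the intervals. Some bound is needed there, because Kronecker's theorem lets arbitrarily long intervals place the nodes of independent frequencies at will.

The frequencies are distinct integers of size $O(d^{\gamma_c})$, so the barrier is not caused by nearly equal frequencies. Sampling one full period at the Nyquist rate takes $O(d^{\gamma_c})$ samples. For these systems, no scheme of the stated kind improves on that by a factor of $d^\epsilon$.

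To combine the two theorems, let $M^*(d;c,m,D)$ be the least $M$ such that every system of class $\mathcal A(d)$ with orthonormal modes has a $(c,m,M)$-scheme with distortion at most $D$ on every attractor.

**Corollary III.1.** *Fix $c\ge1$, $0<\beta<1/(c+1)$ and $D_0>1$, and put $S=\exp((\log d)^\beta)$. Uniformly over $c\le m\le S$ and $D_0\le D<e^S$,*
$$M^*(d;c,m,D)=d^{\gamma_c+o(1)}.$$

The upper bound is Theorem III.1 with $\delta=(D_0^2-1)/(D_0^2+1)$. The lower bound is Theorem III.2(b), applied for each $\epsilon$.

The lower bound also covers nonlinear sensors that are differentiable at the origin, provided (2) is required with the same $C$ and $\delta$ on all attractors, as in [1]. Indeed, applying (2) to $\lambda x,\lambda y$ and letting $\lambda\to0$ gives (2) for the linearized sensors. We make no claim about nonlinear sensors designed for one particular attractor.

### C. Integer Sets That Alias at Every Rate

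Theorem III.2 rests on an arithmetic statement. Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer. A *$p$-box* is a set of integers $z+S_1+\dots+S_c$ in which each $|S_i|=p$ and all $p^c$ sums are distinct. An *$i$-fiber* of the box is obtained by fixing every summand except the $i$th. For each $i$, the box splits into $p^{c-1}$ such fibers.

**Theorem III.3 (Clustered dilates).** *Fix $c\ge1$ and $0<\beta<1/(c+1)$, and put $p=\lceil\exp((\log n)^\beta)\rceil$. For all large $n$ there are numbers $L=n^{\gamma_c+o(1)}$ and $\ell=n^{-\gamma_c+o(1)}$, and an $n$-element set $A\subset[0,L]\cap\mathbb Z$, with the following property. For all real $\tau_1,\dots,\tau_c$, the set $A$ contains a $p$-box $z+S_1+\dots+S_c$ such that*
$$\|\tau_is\|_{\mathbb T}\le\ell\qquad(s\in S_i,\ 1\le i\le c).$$

*Proof:* See Appendix A-D.

For $c=1$, every dilate of $A$ has $\exp((\log n)^{0.49})$ points in an arc of length $n^{-2+o(1)}$. This scale is extremal, since a union bound shows that every $n$-element set has a dilate whose points are all at least $n^{-2}$ apart.

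## IV. Applications

### A. Dimension Estimation

Singular spectrum analysis [20] estimates the linear dimension of a signal by counting the significant eigenvalues of the covariance of its delay vectors.

Take the system of Theorem III.2 with the fixed initial state $x_0=\sum_\theta(v_\theta+v_\theta^*)$. Its trajectory spans $\mathbb R^{2d}$, has mean zero, and has time-averaged covariance $VV^H=I$. The exact covariance of the delay vectors is therefore $FF^T$.

By part (a), every scheme covered by the theorem leaves at most $2d-\lfloor d^{\epsilon/4}\rfloor$ eigenvalues above $e^{-2S}$ times the largest. With one rate and $d^{2-\epsilon}$ delays, any quasi-polynomially small relative threshold thus misses polynomially many dimensions, whatever the sampling interval. In contrast, Theorem III.1 provides one sensor with $8d^2$ delays for which all $2d$ nonzero eigenvalues lie in $[1/2,3/2]$.

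### B. Linear Hashing with Several Choices

The linear hash functions of Carter and Wegman [21] are
$$x\mapsto((ax+b)\bmod P)\bmod M,\qquad P\text{ prime}.$$
In $c$-choice hashing there are $c$ tables with $M$ buckets each and one hash function per table. Each key must be stored in one of its $c$ buckets. Cuckoo hashing is the case $c=2$ with buckets of capacity one. Linear functions are known to perform poorly there with tables of linear size [22]. Theorem III.3 identifies the exponent at which the worst-case failure ends.

**Corollary IV.1.** *Fix $c\ge1$, $0<\beta<1/(c+1)$ and $\epsilon>0$. Let $n$ be large and let $P>n^3$ be prime.*

*(a) If $M\ge n^{\gamma_c}$, every set of $n$ keys in $[0,P)$ can be stored with at most one key per bucket, using suitable linear hash functions.*

*(b) There is a set of $n$ keys such that, for every $M\le n^{\gamma_c-\epsilon}$ and every choice of $c$ linear hash functions, every placement puts at least $\exp((\log n)^\beta)$ keys in some bucket.*

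*Proof:* See Appendix A-F.

In particular, on some key sets cuckoo hashing fails for every pair of linear hash functions unless the tables have size $n^{4/3-o(1)}$.

## V. Conclusion

For linear systems with linear sensors, injectivity and stability require different numbers of delays. Injectivity needs $2d$ of them [1]. Stability for all initial states needs $d^{2+o(1)}$ in the worst case over systems with orthonormal modes, even at the best sampling interval. With $c$ intervals the exponent is exactly $2^c/(2^c-1)$. A second sampling rate therefore improves the exponent, while polylogarithmically many sensors at one rate do not.

These statements are asymptotic and concern the worst spectrum. The $o(1)$ terms decay slowly, and many particular spectra admit $O(d)$ delays. We have not determined what polynomially many sensors can achieve. Nor have we determined how fast the number of rates must grow to give linear scaling. With one sensor per rate it must be unbounded, and $O(\log\log d)$ rates give $O(d)$ delays per sensor.

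## Appendix A. Proofs

### A. Notation and Preliminaries

*1) Separated nodes.* We use the Montgomery–Vaughan inequality [7]: if $x_1,\dots,x_n$ are $\Delta$-separated modulo one, then
$$\Big|\sum_{r\ne s}\frac{u_ru_s^*}{\sin\pi(x_r-x_s)}\Big|\le\frac{\|u\|_2^2}{\Delta}\qquad(u\in\mathbb C^n).$$

**Lemma A.1.** *For such nodes and any $\alpha\in\mathbb C^n$,*
$$\left|\ \sum_{k=0}^{M-1}\Big|\sum_r\alpha_re^{2\pi jkx_r}\Big|^2-M\|\alpha\|_2^2\ \right|\le\frac{\|\alpha\|_2^2}{\Delta}.$$

*Proof.* Expand the square. For $y=x_r-x_s$ with $r\neq s$, the geometric sum equals
$$\frac{e^{\pi j(2M-1)y}-e^{-\pi jy}}{2j\sin\pi y}.$$
Apply the inequality to each of the two terms, absorbing the phases into $u$. ∎

*2) Clustered nodes.* Extend $F$ complex-linearly, and put $\Gamma=\max_\theta\|Fv_\theta\|_2\le\|F\|$.

**Lemma A.2.** *Consider a system with orthonormal modes, a $(c,m,M)$-scheme, and a set $\mathcal C$ of $p^c$ of its frequencies. Suppose that for each sensor $a$, the set $\mathcal C$ splits into $p^{c-1}$ classes on each of which*
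$$\theta T_a\equiv\varphi+\xi_{a,\theta}\pmod{2\pi},\qquad|\xi_{a,\theta}|\le\eta,$$
*where $\varphi$ depends only on $a$ and the class. If $\sigma$ is a positive integer with $m\sigma<p$, then some unit vector $x$ in the complex span of $\{v_\theta:\theta\in\mathcal C\}$ satisfies*
$$\|Fx\|_2\le p^{c/2}(M\eta)^\sigma\,\Gamma.$$

*Proof.* Put $g_{a,\theta}=h_a^Tv_\theta$. For every sensor $a$, each of its classes $\mathcal K$, and each integer $0\le b<\sigma$, impose the condition
$$\sum_{\theta\in\mathcal K}\alpha_\theta\,g_{a,\theta}\,\xi_{a,\theta}^{\,b}=0.$$
These are at most $m\sigma p^{c-1}<p^c$ homogeneous linear equations, so they have a unit solution $\alpha$. Set $x=\sum_\theta\alpha_\theta v_\theta$.

The $(a,k)$ entry of $Fx$ is $\sum_\theta\alpha_\theta g_{a,\theta}e^{-jk\theta T_a}$. On each class, factor out $e^{-jk\varphi}$ and expand $e^{-jk\xi_{a,\theta}}$ through degree $\sigma-1$. The polynomial part cancels, and each remainder has modulus at most $(M\eta)^\sigma$. By Cauchy–Schwarz,
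$$|(Fx)_{a,k}|^2\le(M\eta)^{2\sigma}\sum_{\theta\in\mathcal C}|g_{a,\theta}|^2.$$
Sum over $a$ and $k$, using $\sum_aM_a|g_{a,\theta}|^2=\|Fv_\theta\|_2^2\le\Gamma^2$. ∎

*3) Dirichlet's theorem.* For every real $\tau$ and every integer $Q\ge2$, there is an integer $1\le q<Q$ with $\|q\tau\|_{\mathbb T}\le1/Q$.

### B. General Proof Approach

The lower bound has three steps.

1. Dirichlet's theorem gives each rate an integer $q_i<Q$ whose small multiples nearly alias to zero. It is then enough to find a set containing, for every $(q_1,\dots,q_c)$, a box whose $i$th side consists of small multiples of $q_i$.
2. We encode integers by their digits, as polynomials in $c$ variables. We translate each box so that its points are described by polynomials in which a fraction $2^{-c}$ of the coefficients vanish. All the boxes then fit in a set of size $Q^{1-2^{-c}+o(1)}$.
3. A box has $p^c$ modes, but each sensor resolves only $p^{c-1}$ clusters of them. Lemma A.2 turns this deficit into a nearly invisible state.

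### C. Proof of Theorem III.1

Put $\Delta=1/(\delta M)$. In a set $\mathcal R$ of $n\ge1$ frequencies, call $\theta$ *isolated* at the interval $T$ if $\|\omega T/2\pi\|_{\mathbb T}\ge\Delta$ for each of the $2n-1$ nonzero numbers $\omega=\theta\pm\theta'$ with $\theta'\in\mathcal R$.

Each such condition fails on a set of $T>0$ of density at most $2\Delta$. The long-run average number of non-isolated frequencies is therefore at most $2n(2n-1)\Delta$. Hence some $T$ leaves fewer than $4n^2\Delta$ of them.

Start with all $d$ frequencies. At stage $i$, choose such an interval $T_i$ for the remaining frequencies and remove the set $\mathcal I_i$ of isolated ones. Stop if none remain. If $n_i$ frequencies remain after stage $i$, then
$$4\Delta n_i<(4\Delta n_{i-1})^2. \tag{3}$$
If $n_c\ge1$, this gives $4\Delta<(4\Delta d)^{2^c}$, that is, $1/(4\Delta)<d^{\gamma_c}$. This contradicts the hypothesis on $M$. So at most $c$ sets $\mathcal I_i$ partition the frequencies.

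The real and imaginary parts of the $v_\theta$ are linearly independent. We can therefore choose real vectors $h_i$ with $h_i^Tv_\theta=M^{-1/2}$ for $\theta\in\mathcal I_i$ and $h_i^Tv_\theta=0$ otherwise. Give $h_i$ the interval $T_i$ and $M$ delays.

The nodes seen by this sensor are $\Delta$-separated. Applying Lemma A.1 to each sensor and summing gives
$$(1-\delta)\|\alpha\|_2^2\le\|FV\alpha\|_2^2\le(1+\delta)\|\alpha\|_2^2.$$
The theorem follows from $A_1\|\alpha\|_2^2\le\|V\alpha\|_2^2\le A_2\|\alpha\|_2^2$. ∎

### D. Proof of Theorem III.3

All asymptotic notation refers to $n\to\infty$ with $c$ and $\beta$ fixed.

*Parameters.* Let
$$r=\lceil2c\log_2p\rceil,\qquad\Lambda=(r+1)!,\qquad K=2\Big\lceil\tfrac12(\log n)^{1/(c+1)}\Big\rceil,\qquad k=K-r.$$
Since $r=O((\log n)^\beta)$ and $\beta<1/(c+1)$, both $r$ and $\log\Lambda$ are $o(K)$. Let $B$ be the largest integer satisfying
$$2^{rc}\,(4c\Lambda^cB)^{(1-2^{-c})K^c}\le n, \tag{4}$$
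and put $Q=B^{k^c}$. Because $(\log n)/K^c\sim K$ and $k\sim K$, we have
$$\log B=(\gamma_c+o(1))\frac{\log n}{K^c},\qquad Q=n^{\gamma_c+o(1)}.$$
In particular $B>2\Lambda+1$ for large $n$.

*Digits.* Put $b_i=B^{k^{i-1}}$ and $b=(b_1,\dots,b_c)$. The monomials $t_1^{e_1}\cdots t_c^{e_c}$ with $0\le e_i<k$ take at $b$ exactly the values $1,B,\dots,B^{k^c-1}$. Base-$B$ expansion therefore assigns to every integer $1\le q<Q$ a polynomial $f_q$ with
$$f_q(b)=q,$$
with degree less than $k$ in each variable and coefficients in $\{0,\dots,B-1\}$. Let $\rho_i$ denote the substitution $t_i\mapsto-t_i$.

*Patterns.* For $J\subset\{1,\dots,r\}$ with complement $\bar J$, define the one-variable polynomials
$$u_J(t)=\prod_{a\in J}(t+a),\qquad w_J(t)=\prod_{a\in J}(t-a),\qquad P_J=u_Jw_{\bar J},\qquad W=w_Jw_{\bar J}.$$
The polynomial $W$ does not depend on $J$. The absolute values of the coefficients of each of these polynomials sum to at most $\Lambda$. Also
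$$u_J(-t)=(-1)^{|J|}w_J(t),\qquad w_J(-t)=(-1)^{|J|}u_J(t). \tag{5}$$

The $2^r$ polynomials $P_J$ are distinct, since they have different sets of roots. A difference of two of them has integer coefficients of modulus at most $2\Lambda$, so by Cauchy's root bound it has no root exceeding $2\Lambda+1$. Consequently, for each $i$, the $2^r$ positive integers
$$y_{i,J}=P_J(b_i)\prod_{l\ne i}W(b_l)$$
are distinct. Since $r<b_l\le Q^{1/k}$, they satisfy
$$y_{i,J}\le Y:=2^{rc}Q^{rc/k}=n^{o(1)}.$$
The same bound holds for $\prod_lW(b_l)$.

*The set.* For $\mathbf q=(q_1,\dots,q_c)\in\{1,\dots,Q-1\}^c$ and $\mathbf J=(J_1,\dots,J_c)$, define
$$z(\mathbf q)=\Big(\prod_lW(b_l)\Big)\sum_{i=1}^c(\rho_if_{q_i})(b),\qquad a(\mathbf q,\mathbf J)=z(\mathbf q)+\sum_{i=1}^cy_{i,J_i}\,q_i.$$
Let $A_0$ be the set of all the integers $a(\mathbf q,\mathbf J)$. Since $|(\rho_if_q)(b)|\le f_q(b)<Q$, they have modulus at most $2cYQ$.

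*Counting.* We claim that $|A_0|\le n$. Consider the polynomial
$$G_{\mathbf q,\mathbf J}=\sum_{i=1}^c\Big[u_{J_i}(t_i)\,f_{q_i}+w_{J_i}(t_i)\,\rho_if_{q_i}\Big]\prod_{l\ne i}w_{J_l}(t_l). \tag{6}$$
Multiplying by $\prod_lw_{\bar J_l}(t_l)$ and evaluating at $b$ gives
$$a(\mathbf q,\mathbf J)=G_{\mathbf q,\mathbf J}(b)\prod_{l=1}^cw_{\bar J_l}(b_l). \tag{7}$$
For fixed $\mathbf J$, it is therefore enough to count the possible polynomials $G_{\mathbf q,\mathbf J}$.

Each has degree less than $K$ in every variable. Its coefficients are integers of modulus at most $2c\Lambda^c(B-1)$, so each coefficient takes at most $4c\Lambda^cB$ values.

By (5), the substitution $\rho_i$ multiplies the $i$th bracket in (6) by $(-1)^{|J_i|}$. The product beside that bracket does not involve $t_i$. Hence every monomial $t_1^{e_1}\cdots t_c^{e_c}$ in the $i$th summand has $e_i\equiv|J_i|\pmod2$. It follows that $G_{\mathbf q,\mathbf J}$ contains no monomial with
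$$e_i\not\equiv|J_i|\pmod2\quad\text{for all }i.$$
As $K$ is even, this excludes exactly $(K/2)^c$ of the $K^c$ monomials. There are $2^{rc}$ choices of $\mathbf J$, so (7) and (4) give
$$|A_0|\le2^{rc}(4c\Lambda^cB)^{(1-2^{-c})K^c}\le n.$$

*Finding a box.* Given $\tau_1,\dots,\tau_c$, use Dirichlet's theorem to choose $1\le q_i<Q$ with $\|q_i\tau_i\|_{\mathbb T}\le1/Q$. Put $\widehat S_i=\{y_{i,J}q_i:J\subset\{1,\dots,r\}\}$. Then $|\widehat S_i|=2^r\ge p^{2c}$, and
$$z(\mathbf q)+\widehat S_1+\dots+\widehat S_c\subset A_0.$$
Moreover, every $s\in\widehat S_i$ satisfies
$$\|\tau_is\|_{\mathbb T}\le\ell:=Y/Q=n^{-\gamma_c+o(1)}.$$

It remains to make the sums distinct. Suppose $p$-element sets $S_l\subset\widehat S_l$ have been chosen for $l<i$, with all sums distinct. Let $\mathcal D$ be the difference set of $S_1+\dots+S_{i-1}$, with $\mathcal D=\{0\}$ if $i=1$. Then $|\mathcal D|\le p^{2c-2}$.

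Choose elements of $\widehat S_i$ one at a time, discarding $s+\mathcal D$ after choosing $s$. At least $p$ choices are possible. No two chosen elements differ by a member of $\mathcal D$, so the sums remain distinct. After $c$ steps we have the required $p$-box.

Finally, put $L=2\lceil2cYQ\rceil$. Translate $A_0$ into $[0,L]$ and add further integers from that interval until it has $n$ elements. This is possible because $L>n$ for large $n$. The translation changes only $z$. ∎

### E. Proof of Theorem III.2

*The system.* Choose $\beta<\beta'<1/(c+1)$, and put
$$n=\lfloor d^{1-\epsilon/4}\rfloor,\qquad R=\lfloor d^{\epsilon/4}\rfloor,\qquad N_0=\lceil d^{\gamma_c}\rceil.$$
Apply Theorem III.3 with $\beta'$ to obtain $A$, $L$, $\ell$ and $p$. Since $\gamma_c>1$, we have $R(L+1)<N_0$ for large $d$.

Place $R$ disjoint integer translates of $A$ in $[N_0,2N_0)$, and add integers from that interval until there are $d$ frequencies. Let $\Psi$ be block diagonal, with one block $\begin{pmatrix}0&\theta\\-\theta&0\end{pmatrix}$ for each frequency $\theta$. Its modes are orthonormal.

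*Part (a).* Fix a scheme. Let $2\pi\tau_1,\dots,2\pi\tau_c$ list its intervals, with repetitions if needed. Each of the $R$ translates of $A$ contains a $p$-box as in Theorem III.3.

For a sensor with interval $2\pi\tau_i$, take the $i$-fibers of the box as the classes in Lemma A.2. The hypothesis of the lemma holds with $\eta=2\pi\ell$. We use the larger value $\eta=4\pi\ell$ to leave room for perturbations. Since $\gamma_c\le2$,
$$M\eta\le d^{\,\gamma_c-\epsilon-\gamma_c(1-\epsilon/4)+o(1)}\le d^{-\epsilon/2+o(1)}\le e^{-2}$$
for large $d$. Take $\sigma=\lceil S\rceil$. Then $m\sigma\le2S^2<p$ for large $d$, because $\beta'>\beta$.

Lemma A.2 gives one unit vector for each box, with image of norm at most $p^{c/2}e^{-2S}\Gamma$. The boxes are disjoint, so these $R$ vectors are orthonormal. Using $Rp^c\le d$ and $S/\log d\to\infty$, every $x$ in their span satisfies
$$\|Fx\|_2\le\sqrt d\,e^{-2S}\,\Gamma\|x\|_2\le\tfrac12e^{-S}\,\Gamma\|x\|_2. \tag{8}$$
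The Courant–Fischer theorem now gives (a).

*Part (b).* If $\Gamma=0$, then $F=0$ and the claim is immediate. Otherwise choose $\theta_*$ with $\|Fv_{\theta_*}\|_2=\Gamma$. Since $R\ge2$, one of the boxes, say $\mathcal C$, omits $\theta_*$. Let $U_{\mathcal C}$ be the real invariant subspace of its modes.

Because $F$ is real, $\|Fx\|_2^2=\|F\operatorname{Re}x\|_2^2+\|F\operatorname{Im}x\|_2^2$. Taking a real or imaginary part in (8) gives a nonzero $u\in U_{\mathcal C}$ with
$$\|Fu\|_2\le\tfrac12e^{-S}\Gamma\|u\|_2.$$
In the same way, the real plane of the mode $\theta_*$ contains a nonzero $u'$ with $\|Fu'\|_2\ge\Gamma\|u'\|_2$.

Put $t_*=2\pi/\theta_*$. For $\theta\in\mathcal C$, the ratio $\theta/\theta_*$ lies in $(1/2,2)\setminus\{1\}$ and so is not an integer. Hence $e^{\Psi t_*}-I$ is invertible on $U_{\mathcal C}$. Choose $w\in U_{\mathcal C}$ with $(e^{\Psi t_*}-I)w=u$. The trajectory starting at $w+\lambda u'$ has the two chords
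$$x(t_*)-x(0)=u,\qquad x(t_*/2)-x(0)=-2\lambda u'+(e^{\Psi t_*/2}-I)w.$$
The map $F$ scales the length of the first by at most $\frac12e^{-S}\Gamma$. For large $\lambda$, it scales the length of the second by at least $\Gamma/2$. This proves (b).

*Perturbations.* Change each frequency by less than $\min\{1/4,\,2\pi\ell/T_{\max}\}$. Each phase $\theta T_a$ then changes by at most $2\pi\ell$. The hypothesis of Lemma A.2 still holds with $\eta=4\pi\ell$, so (a) persists.

If the new frequencies are rationally independent, Kronecker's theorem shows that an orbit exciting every mode is dense in a product of $d$ circles of positive radii. The difference set of that product is a product of discs, which is a neighborhood of the origin in $\mathbb R^{2d}$. The normalized chords of the attractor are therefore dense in the unit sphere. Its distortion equals the condition number of $F$, which is at least $e^S$ by (a). ∎

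### F. Proof of Corollary IV.1

(a) Two distinct keys collide under a uniformly random linear hash function with $a\ne0$ with probability at most $1/M$ [21]. For any $n'\ge1$ keys, some function therefore leaves fewer than $n'^2/M$ of them in shared buckets. Store the others and pass the remainder to the next table. Recursion (3), with $1/M$ in place of $4\Delta$, shows that no key remains after $c$ tables.

(b) Take $A$ from Theorem III.3 with some $\beta'\in(\beta,1/(c+1))$. For large $n$ we have $A\subset[0,P)$ and $\ell\le1/(4M)$.

Given hash functions with coefficients $a_i,b_i$, let $M'$ be an inverse of $M$ modulo $P$, and set $\tau_i=a_iM'/P$. Take the corresponding $p$-box. For every $s\in S_i$ there is an integer $u_s$ with
$$a_is\equiv Mu_s\pmod P,\qquad|u_s|\le\frac{P}{4M}.$$
On an $i$-fiber, the values $a_ix+b_i$ are thus congruent modulo $P$ to integers $b'+Mu_s$ with a common $b'$. These integers lie in an interval of length $P/2$, so reducing them modulo $P$ subtracts one of at most two multiples of $P$. The fiber therefore occupies at most two buckets of table $i$.

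The $p^c$ keys of the box have at most $2cp^{c-1}$ buckets available in total. Some bucket receives at least $p/(2c)\ge\exp((\log n)^\beta)$ keys. ∎

## References

[1] H. L. Yap and C. J. Rozell, "Stable Takens' embeddings for linear dynamical systems," *IEEE Trans. Signal Process.*, vol. 59, 2011. arXiv:1010.5938.

[2] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Math.*, vol. 898, 1981.

[3] T. Sauer, J. A. Yorke and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[4] A. Eftekhari, H. L. Yap, M. B. Wakin and C. J. Rozell, "Stabilizing embedology: Geometry-preserving delay-coordinate maps," *Phys. Rev. E*, vol. 97, 2018. arXiv:1609.06347.

[5] A. M. Fraser and H. L. Swinney, "Independent coordinates for strange attractors from mutual information," *Phys. Rev. A*, vol. 33, 1986.

[6] F. Ng and J. N. Kutz, "Stable Takens' embedding theorem for non-uniformly-sampled linear systems," arXiv:2608.14001, 2026.

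[7] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, 1974.

[8] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. STOC*, 2015.

[9] D. Batenkov, L. Demanet, G. Goldman and Y. Yomdin, "Conditioning of partial nonuniform Fourier matrices with clustered nodes," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020.

[10] G. Byrenheid, L. Kämmerer, T. Ullrich and T. Volkmer, "Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness," *Numer. Math.*, vol. 136, 2017.

[11] L. Kämmerer, "Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform," *Appl. Comput. Harmon. Anal.*, vol. 47, 2019.

[12] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," *Proc. SODA*, 1990.

[13] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

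[14] S. V. Konyagin, I. Z. Ruzsa and W. Schlag, "On uniformly distributed dilates of finite integer sequences," *J. Number Theory*, vol. 82, 2000.

[15] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, vol. 78, 2019.

[16] O. Zamir, "Linear hashing is not that awesome," preprint, 2026 (cited from memory).

[17] A. Bakshi, A. Conway, H. Komlós, W. Kuszmaul and A. Westover, "Lower bounds for linear hashing via arithmetic Kakeya," preprint, 2026 (cited from memory).

[18] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," preprint, 2025.

[19] P. Erdős, "On sets of distances of $n$ points," *Amer. Math. Monthly*, vol. 53, 1946.

[20] D. S. Broomhead and G. P. King, "Extracting qualitative dynamics from experimental data," *Physica D*, vol. 20, 1986.

[21] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. System Sci.*, vol. 18, 1979.

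[22] M. Dietzfelbinger and U. Schellbach, "On risks of using cuckoo hashing with simple universal hash classes," *Proc. SODA*, 2009.
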